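# How Far Can a Soft Prompt Steer a Random Sliding Window Transformer?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cramming horizon of a model is the largest length at which soft prompts can make it generate half of all sentences. For sliding window attention with window $W$ and $\ell$ layers, it has been predicted to equal $WH_\ell\approx W\log\ell$. We show that it can be much larger already at initialization. We study single-head, bias-free pre-norm transformers of width $d$ in exact arithmetic, with random orthogonal weights, an activation such as GELU, and no positional encoding. We assume that the RMSNorm constant is polynomially small, that $\ell\gtrsim\log^2(2W)$, and that the inverse temperature $\beta$ lies between a polylogarithm of the model size and its usual value $\sqrt d$. With high probability, the horizon is then $\Omega(W\sqrt\ell)$. This bound is optimal up to a factor $O(\beta)$, and up to a constant when $\ell\ge W^2d^{10}$. Our prompt drives the residual streams of the sentence to zero one window at a time, and uses each captured window to steer the next.

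## 1 Introduction

Sliding window attention (SWA) lets each token read only its $W$ predecessors, so $\ell$ layers have a receptive field of $W\ell$ positions. Anonymous (2026) asks how much of this field is usable, and measures it by the cramming horizon $C$. That paper reaches $W\ell$ with a hand-built network, which it regards as unnatural. For natural networks, it models the other tokens as independent noise and takes $C$ to be proportional to Fisher information. These two assumptions give $C\le WH_\ell$, where $H_\ell=\sum_{k\le\ell}1/k$, with equality for Gaussian noise.

This leaves open whether exceeding $WH_\ell$ requires special weights. We show that it does not. For the randomly initialized pre-norm transformer of Section 2, in the parameter range of Assumption 4, we prove directly from the definition of $C$ that with high probability

$$cW\sqrt\ell\ \le\ C\ \le\ KW\min\{\beta\sqrt\ell,\ \sqrt\ell+Wd^5\}.$$

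The constants $c$ and $K$ depend only on the activation. In this family the harmonic formula is too small by a factor of order at least $\sqrt\ell/\log\ell$, and the exponent $1/2$ cannot be raised.

- Section 2 defines the model and the task.
- Section 3 explains the mechanism informally.
- Section 4 gives the lower bound.
- Section 5 gives the upper bound.

Complete proofs are in the appendices.

### 1.1 Related Work

**The range of sliding window attention.** Effective receptive fields go back to Luo et al. (2016). Xiao (2025) and Deng et al. (2026) model SWA as repeated averaging. They find a spread of order $W\sqrt\ell$ without residual connections, and a range independent of depth with them. Our networks have residual connections, and our square root has another source: the growth of the pre-norm residual stream, identified by Xiong et al. (2020). Our upper bound starts from a weighted-norm argument in the style of Lieb & Robinson (1972).

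**Prompting frozen transformers.** Zhong & Andreas (2024) train only the embeddings of random transformers, and Hsu & Lai (2026) prove that soft prompts let random transformers approximate Hölder functions. Petrov et al. (2024) compare soft prompts with prefixes chosen separately at each layer. Jiang & Haghtalab (2025) prove surjectivity of pre-norm blocks by a fixed-point argument, a tool we also use. These works do not address the control of tokens that cannot attend to the prompt.

**The cramming task.** The task is due to Kuratov et al. (2025). Meyer et al. (2026) bound the number of accessible sentences from above under finite precision. The closest work is Anonymous (2026). We know of no earlier unconditional lower bound on the SWA horizon that grows with depth for weights not designed for the task.

### 1.2 Notations

Vectors carry the Euclidean norm, matrices the operator norm, and tuples of vectors the maximum of the norms of their entries. We put

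$$\overline{\mathrm{tr}}\,M=\mathrm{tr}(M)/d,\qquad n=W\ell d,\qquad \Lambda=1+\lceil\log_2W\rceil.$$

The positive constants $c,K$ depend only on the activation and may change from line to line.

## 2 The Transformer Architecture

### 2.1 Pre-Norm Sliding Window Attention

We take the single-head layer of Anonymous (2026) and restore the normalization omitted there. Let

$$\mathcal N(h)=h\big/\sqrt{\|h\|^2+\varepsilon^2}.$$

This is a homeomorphism from $\mathbb R^d$ onto the open unit ball, with $\mathcal N^{-1}(u)=\varepsilon u/\sqrt{1-\|u\|^2}$.

**Definition 1** (Layer). Layer $k$ maps the states $h_t^{k-1}$ to $h_t^k$ by

$$u_t^k=\mathcal N(h_t^{k-1}),\qquad \bar u_t^k=\sum_{i=t-W}^t\alpha_{ti}u_i^k,\qquad \alpha_{ti}\propto\exp\big(\beta\langle u_t^k,A_ku_i^k\rangle\big),$$

$$g_t^k=h_t^{k-1}+V_k\bar u_t^k,\qquad h_t^k=g_t^k+F_k(\mathcal N(g_t^k)),\qquad F_k(u)=d^{-1/2}O_k\,\sigma(\sqrt d\,P_ku).$$

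The weights $\alpha_{ti}$ sum to one over the existing positions of the window. We call $\langle u_t^k,A_ku_i^k\rangle$ a *score*.

This is the usual RMSNorm block with the residual stream divided by $\sqrt d$. The matrix $A_k$ is the query–key product, and the usual attention scaling is $\beta=\sqrt d$.

**Definition 2** (Random transformer). The $d\times d$ matrices $A_k,V_k,P_k,O_k$ are independent and Haar orthogonal. The activation $\sigma$ is $C^2$ with bounded first and second derivatives, $\sigma'(0)\ne0$, and $|\sigma(x)|<|x|$ for $x\ne0$. The vocabulary $\mathcal V$ is finite with $|\mathcal V|\ge2$. The embeddings are fixed unit vectors, and the unembeddings $w_x$ are fixed distinct unit vectors.

This is orthogonal initialization with unit gain. GELU, SiLU and tanh all qualify. Each sublayer adds a vector of norm at most 1. For a standard Gaussian $Z$, we set

$$\nu(r)=\big(\mathbb E\,\sigma(rZ)^2\big)^{1/2},\qquad \bar\nu=\max_{0\le r\le1}\nu(r)<1,\qquad \eta=(1-\bar\nu^2)/100.$$

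### 2.2 The Cramming Task

A soft prompt is a nonempty sequence of vectors ending at position 0. Token $x_t$ occupies position $t\ge1$. Position $t$ *predicts* $x$ if $x$ is the unique maximizer of $\langle w_x,\mathcal N(h_t^\ell)\rangle$.

**Definition 3** (Cramming horizon; Anonymous, 2026). A sentence $x_1\dots x_t$ is *accessible* if, for some soft prompt, position $i-1$ predicts $x_i$ for all $1\le i\le t$. Let $a_t$ be the accessible fraction of $\mathcal V^t$, which is nonincreasing in $t$. The cramming horizon is $C=\max\{t:a_t\ge1/2\}$.

All results below use the following parameter range.

**Assumption 4.** *For a sufficiently large constant $K_0$ depending only on $\sigma$,*

$$K_0\log^2n\le\beta\le\sqrt d,\qquad \ell\ge K_0\log^2(2W),\qquad 0<\varepsilon\le n^{-4}.$$

In particular $d\ge K_0^2\log^4n$. We choose $K_0$ after all other constants.

## 3 An Intuitive View of How a Prompt Travels

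Left alone, a residual stream behaves like a random walk and has norm about $\sqrt k$ at layer $k$. Its direction changes slowly, and that direction is essentially all that later tokens see.

A stream of norm about $\varepsilon$ behaves differently. Updates of size $\varepsilon$ can move its normalized state across the unit ball. A window of such streams can therefore display new keys and values at every layer.

The prompt can start in this condition, and it can bring other tokens into it. The last window of the prompt attracts the attention of the next window and pushes its streams toward the origin at constant speed. After $O(\sqrt\ell)$ layers they arrive and are set exactly to zero. That window is now *captured*, and it can steer its own successor. In $\ell$ layers, about $\sqrt\ell$ windows are captured.

Two points need proof. The prompt must deliver its instructions through all the captured windows without releasing them. It must also address the $W$ tokens of a window separately, although their states may coincide.

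## 4 Most Sentences of Length $cW\sqrt\ell$ Can Be Crammed

**Theorem 5** (Lower bound). *For the model of Definition 2 under Assumption 4, there is an integer $t_*\ge cW\sqrt\ell$ with the following property. Each fixed sentence of length $t_*$ is accessible with probability at least $1-e^{-cd/\Lambda^2}$, by a prompt of $W\ell+1$ vectors of norm at most 1. Consequently, with probability at least $1-1/(2n)$,*

$$\boxed{C\ge cW\sqrt\ell.}$$

### 4.1 Delivering Instructions

We first pretend that one window can be overwritten at every layer.

**Definition 6** (Controlled run). Fix tokens $x_1,\dots,x_p$ and frontiers $0=p_1\le\dots\le p_\ell=p$ with $p_{k+1}-p_k\in\{0,W\}$. In a *controlled run*, layer $k$ updates the positions $t>p_k$ by Definition 1. The vectors $u_i^k$ with $p_k-W<i\le p_k$, called *controls*, are chosen freely. A layer is *idle* if all its controls are zero. The run is *valid* if:

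- **(V1)** In every layer $k$ that is not idle, the controls have norm at most $1-\eta$, and $\langle u_t^k,A_ku_i^k\rangle\le-\eta^2/10$ for all controls $t,i$, including $t=i$.
- **(V2)** Whenever $p_{k+1}>p_k$, we have $h_t^k=0$ for $p_k<t\le p_{k+1}$, and layer $k+1$ is idle.

**Proposition 7** (Realization). *Under Assumption 4, fix any orthogonal weights and suppose that $x_1,\dots,x_p$ has a valid run. For any vectors $o_0,\dots,o_p$ of norm at most $1-\eta$, some prompt of $W\ell+1$ vectors of norm at most 1 gives $\mathcal N(h_t^\ell)=o_t$ for all $0\le t\le p$.*

*Sketch of Proof.* A captured position stays captured if its attention output is nearly zero. By (V1), the controls give one another almost no attention, so this holds when the positions to their left are nearly zero. We solve for the exact small corrections, from the last layer to the first and from right to left, as in boundary control of one-dimensional waves. See Appendix B. □

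### 4.2 Capturing the Windows

**Proposition 8** (Capture). *For the model of Definition 2 under Assumption 4, there is an integer $J\in[c\sqrt\ell,\sqrt\ell]$ such that each fixed sequence of $JW$ tokens has a valid run with probability at least $1-e^{-cd/\Lambda^2}$.*

*Sketch of Proof.* We push a window to constant norm in $O(\sqrt\ell)$ layers. We then give its tokens distinct tags by repeated bisection, using the fact that they see different controls. Finally we move them to states that the next layer can cancel exactly. See Appendix C. □

*Proof of Theorem 5.* Take $t_*=JW+1$, and apply both propositions with $o_t=w_{x_{t+1}}/2$. The unembeddings are distinct unit vectors, so position $t$ predicts $x_{t+1}$. Markov's inequality gives $\mathbb P(a_{t_*}<1/2)\le2e^{-cd/\Lambda^2}\le1/(2n)$. □

If moreover $d\ge K\Lambda^2W\sqrt\ell\log|\mathcal V|$, a union bound shows that with high probability *every* sentence of length $t_*$ is accessible.

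## 5 Optimality of the Square Root

**Theorem 9** (Upper bound). *For the model of Definition 2 under Assumption 4, with probability at least $1-1/(2n)$,*

$$C\le KW\min\{\beta\sqrt\ell,\ \sqrt\ell+Wd^5\}.$$

*Prompts of any length and norm are allowed.*

*Sketch of Proof.* We compare an arbitrary prompt with a fixed one, whose streams have norm about $\sqrt k$. Layer $k$ passes on a fraction $O(\beta/\sqrt k)$ of their difference, and these fractions sum to $O(\beta\sqrt\ell)$. In deep layers the factor $\beta$ disappears, because the derivatives of consecutive random layers average out. See Appendix D. □

**Corollary 10.** *Under the same hypotheses, if $\ell\ge W^2d^{10}$, then $C=\Theta(W\sqrt\ell)$ with probability at least $1-1/n$.*

For example, this applies to $\beta=\sqrt d$, $W\le d$, $\ell=d^{12}$ and $\varepsilon\le n^{-4}$, for all large $d$. When $\beta=K_0\log^2n$, the two theorems agree up to $O(\log^2n)$ at every permitted depth and width.

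## 6 Conclusion

In the random family studied here, the cramming horizon is at least of order $W\sqrt\ell$, and this order is exact at large depth. The harmonic formula is therefore not a general limit for networks whose weights were not built for the task.

Our results concern the existence of prompts in exact arithmetic. They need a small normalization constant, and they do not cover multiple heads, RoPE, gated MLPs or trained weights. They do not contradict the measurements of Anonymous (2026), which use trained models and a bounded number of gradient steps. We do not know whether gradient descent can find such prompts, or whether the factor $\beta$ can be reduced to a polylogarithm in shallow networks.

## A Probabilistic Estimates

**Lemma 11.** *Let $R,R'$ be independent Haar orthogonal matrices, $\xi$ a uniform unit vector, and $F$ a random MLP as in Definition 2. Fix vectors $x,y$ and a matrix $M$, all of norm at most 1, and $s\in(0,1]$. Each of the following fails with probability at most $Ke^{-cs^2d}$.*

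- *(a) $|\langle x,Ry\rangle|\le s$ and $|\langle x,\xi\rangle|\le s$.*
- *(b) $|\langle\xi,M\xi\rangle-\overline{\mathrm{tr}}\,M|\le s$ and $|\langle Rx,MRy\rangle|\le|\overline{\mathrm{tr}}\,M|+s$.*
- *(c) $\big|\|F(x)\|-\nu(\|x\|)\big|\le s$.*
- *(d) Provided $d\ge d_0(s)$: $|\overline{\mathrm{tr}}\,w|\le s$ for every nontrivial reduced word $w$ of length at most 6 in $R^{\pm1},R'^{\pm1}$.*

*Proof.* A 1-Lipschitz function of $\xi$, or of $Z/\sqrt d$ with $Z$ standard Gaussian in $\mathbb R^d$, is within $s$ of its mean except with probability $2e^{-cs^2d}$ (Vershynin, 2018, Chapter 5). This gives (a) and the first part of (b).

For the second part, split $y$ into a multiple of $x$ and a vector $y^\perp\perp x$. The first part handles the multiple. Given $Rx$, the vector $Ry^\perp$ is uniform on a sphere in $(Rx)^\perp$, so (a) handles the rest.

For (c), write $Px=\|x\|Z/\|Z\|$. Then $\|F(x)\|$ is within $K\big|\|Z\|/\sqrt d-1\big|$ of $d^{-1/2}\|\sigma(\|x\|Z)\|$. The latter is a $K$-Lipschitz function of $Z/\sqrt d$ with root mean square $\nu(\|x\|)$, so its mean is within $K/\sqrt d$ of that value. Concentration of this function and of $\|Z\|$ gives (c).

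For (d), asymptotic freeness gives $\overline{\mathrm{tr}}\,w\to0$ in probability (Collins & Śniady, 2006). Hence its mean tends to zero on each of the four components of $O(d)^2$. On each component, a function that is 1-Lipschitz for the Hilbert–Schmidt metric satisfies the same tail bound as above (Meckes, 2019, Theorem 5.17). For large $d$, $\overline{\mathrm{tr}}\,w$ is such a function. □

We number the sublayers by writing $z_t^{2k-1}=g_t^k$ and $z_t^{2k}=h_t^k$. Let $\nu_0=\frac12\min_{1/2\le r\le1}\nu(r)\in(0,\frac12)$.

**Lemma 12** (Norm growth). *Fix a position $t\ge1$ and $k_0\le\ell$. Suppose that for each $k\le k_0$, the vectors $u_i^k$ in the window of $t$ depend only on layers $1,\dots,k-1$ and on randomness independent of the weights. Then, except with probability $K\ell e^{-cd}$,*

$$\tfrac{\nu_0}2\sqrt{m+1}\le\|z_t^m\|\le\sqrt{2(m+1)}\qquad(0\le m\le2k_0),$$

*and each of the first $k_0$ MLP updates at $t$ has norm at least $\nu_0$.*

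*Proof.* Drop the index $t$. Put $X_m=z^m-z^{m-1}$ and

$$Y_m=\sum_{i\le m}2\langle z^{i-1},X_i\rangle\,\mathbf 1\{\|z^{i-1}\|^2\le2i\}.$$

Each $X_i$ is a fresh Haar matrix, $V_k$ or $O_k$, applied to a vector of norm at most 1. Thus $Y$ is a martingale whose $i$-th increment is conditionally sub-Gaussian with variance proxy $Ki/d$. Except with the stated probability, $|Y_m|\le\nu_0^2m/4$ for all $m$. By Lemma 11(c), we may also assume that each MLP whose normalized input has norm at least $1/2$ returns a vector of norm at least $\nu_0$.

By induction on $m$, all the indicators equal 1, all the MLP inputs have norm at least $1/2$, and

$$\tfrac12+\tfrac{\nu_0^2m}4\ \le\ \|z^m\|^2=1+Y_m+\sum_{i\le m}\|X_i\|^2\ \le\ 1+2m.$$

For the lower bound we use that $\lfloor m/2\rfloor$ of the increments are MLP updates. □

## B Proof of Proposition 7

Put $q_k=-W(\ell-k)$ and $u_t^{\ell+1}=o_t$. We proceed downward from $k=\ell$. Suppose $u_t^{k+1}$ is defined and has norm at most $1-\eta$ for $q_k\le t\le p_k$. We construct vectors $u_i^k$ for $q_k-W\le i\le p_k-W$, called *fillers*, of norm at most $n^{-2}$. Together with the controls they define $u^k$ on $[q_{k-1},p_k]$. We require that layer $k$, applied to the states $\mathcal N^{-1}(u_i^k)$, returns $\mathcal N^{-1}(u_t^{k+1})$ for $q_k\le t\le p_k$. We drop the index $k$ from weights and vectors.

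**MLP component.** The desired output $h=\mathcal N^{-1}(u_t^{k+1})$ has norm at most $\varepsilon/\sqrt\eta$. Taylor's formula gives $F(v)=\sigma'(0)OPv+\mathrm{Rem}(v)$ with $\|\mathrm{Rem}(v)\|\le K\sqrt d\,\|v\|^2$. On the ball $\|v\|\le1/d$, the continuous map

$$v\mapsto\sigma'(0)^{-1}(OP)^\top\big(h-\mathcal N^{-1}(v)-\mathrm{Rem}(v)\big)$$

has norm at most $K(\varepsilon+d^{-3/2})\le1/d$. Brouwer's theorem gives a fixed point $v$. Then $g_t=\mathcal N^{-1}(v)$ satisfies $g_t+F(\mathcal N(g_t))=h$ and $\|g_t\|\le\varepsilon$.

**Attention component.** It remains to arrange $\bar u_t=v_t$, where $v_t=V^\top(g_t-\mathcal N^{-1}(u_t))$ has norm at most $K\varepsilon$. Let $\lambda_{ti}=\beta\langle u_t,Au_i\rangle$, and let $S_t$ be the sum of the fillers in the window of $t$. The equations are equivalent to

$$S_t=\rho_t,\qquad \rho_t:=S_t-\sum_{i=t-W}^te^{\lambda_{ti}}(u_i-v_t)\qquad(q_k\le t\le p_k).\tag{1}$$

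Suppose all fillers have norm at most $n^{-2}$. We bound the contributions to $\rho_t$.

- A filler $i$ has $|\lambda_{ti}|\le\beta n^{-2}\le1$, so $\|(1-e^{\lambda_{ti}})u_i\|\le2\beta n^{-4}$.
- If $i$ is a control, then so is $t\ge i$. Either $u_i=0$, or (V1) gives $\|e^{\lambda_{ti}}u_i\|\le e^{-\eta^2\beta/10}\le n^{-4}$.
- In all cases $\|e^{\lambda_{ti}}v_t\|\le K\varepsilon$.

Hence $\|\rho_t\|\le KW\beta n^{-4}$.

The linear map $S$ from fillers to window sums is invertible. Indeed, writing $f$ for the fillers extended by zero to the right, we have

$$f_{p_k-W}=S_{p_k},\qquad f_{t-W}=f_{t+1}+S_t-S_{t+1}\quad(q_k\le t<p_k).$$

Since $p_k\le W(k-1)$, there are at most $W\ell$ equations, so $\|S^{-1}\|\le2W\ell$. The continuous map $f\mapsto S^{-1}\rho(f)$ therefore takes values of norm at most $KW^2\ell\beta n^{-4}\le n^{-2}$. By Brouwer's theorem it has a fixed point, which solves (1).

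**Combining the layers.** Take the prompt $h_t^0=\mathcal N^{-1}(u_t^1)$ for $-W\ell\le t\le0$. Its vectors have norm at most $\varepsilon/\sqrt\eta\le1$. By induction on $k$, the true input of layer $k$ equals $\mathcal N^{-1}(u_t^k)$ on $[q_{k-1},p_k]$ and agrees with the controlled run beyond $p_k$. When the frontier advances, (V2) ensures that the new controls equal the true normalized states, since both are zero. After layer $\ell$ we obtain $\mathcal N(h_t^\ell)=o_t$. □

## C Proof of Proposition 8

### C.1 Notations

In this appendix $O(\cdot)$ hides absolute constants. Fix $\theta$ to be a sufficiently small absolute multiple of $\eta^4$, and put $\zeta=\theta/\Lambda$. Assumption 4 gives $We^{-\beta\zeta}\le\zeta/2$.

A *fresh* vector is a uniform unit vector independent of the weights and of all other fresh vectors. We apply Lemma 11(a)–(c) with $s=\zeta$, conditionally on everything except the random matrix or vector in question. We apply (d) with $s=\theta$. We argue on the event that all these applications succeed, and bound its probability in Section C.4.

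The *block* being steered consists of the $W$ positions after the frontier. Number them $a=1,\dots,W$, with states $h_a$ and $y_a=\mathcal N(h_a)$. Number the controls $b=1,\dots,W$. Position $a$ sees the controls $b\ge a$ and the block positions $a'\le a$. We write $h_a'$ for its state after the current layer.

### C.2 Fundamental Building Block

Let $A,V,P,O$ be the current weights and let $\xi$ be fresh. Call a vector *external* if it is a function of the other layers' weights and of fresh vectors other than $\xi$. Suppose the states $h_a$ are external. Choose external *keys* $\kappa_b$ and *payloads* $\psi_b$ with $\|\kappa_b\|\le\eta$ and $\|\psi_b\|\le1-3\eta$. We use the controls

$$u_b=V^\top\psi_b+A^\top\kappa_b+\eta r,\qquad r=(\xi-A\xi)/2.\tag{2}$$

Thus $Vu_b=\psi_b+e_b$, where $e_b=V(A^\top\kappa_b+\eta r)$ has norm at most $2\eta$.

Let $s_a=\max_{b\ge a}\langle y_a,\kappa_b\rangle$. We say that $a$ *selects* a control $b\ge a$ if $\langle y_a,\kappa_b\rangle\ge s_a-5\zeta$.

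**Lemma 13** (Steering). *The controls (2) satisfy (V1). If $s_a\ge5\zeta$, there is a convex combination $(\psi,e)$ of the pairs $(\psi_b,e_b)$ selected by $a$ such that*

$$\|g_a-h_a-\psi-e\|\le\zeta.\tag{3}$$

*The MLP update $f_a=h_a'-g_a$ satisfies*

$$\|f_a\|\le\bar\nu+\zeta,\qquad|\langle g_a,f_a\rangle|\le\zeta\|g_a\|.\tag{4}$$

*For each prescribed external unit vector $v$,*

$$|\langle v,h_a'-h_a-\psi\rangle|\le3\zeta.\tag{5}$$

*Proof.* Clearly $\|u_b\|\le1-\eta$. Expand $\langle u_a,Au_b\rangle$ into nine terms. Four are linear in $\xi$. The terms $\langle V^\top\psi_a,\kappa_b\rangle$ and $\langle A^\top\kappa_a,AV^\top\psi_b\rangle$ are linear in $V$. The terms $\langle V^\top\psi_a,AV^\top\psi_b\rangle$ and $\langle A^\top\kappa_a,\kappa_b\rangle$ are linear in $A$. By (a), each of these eight has absolute value at most $\zeta$. By (b) and (d), the ninth is

$$\tfrac{\eta^2}4\langle\xi,(-I+2A-A^2)\xi\rangle=-\tfrac{\eta^2}4+O(\theta).$$

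This proves (V1).

By (a), the score $\langle y_a,Au_b\rangle$ is within $2\zeta$ of $\langle y_a,\kappa_b\rangle$, and $|\langle y_a,Ay_{a'}\rangle|\le\zeta$. So every visible position other than a selected control scores at least $\zeta$ below the maximum. These positions have total weight at most $We^{-\beta\zeta}\le\zeta/2$, which gives (3).

Since $g_a$ does not depend on $P$ or $O$, parts (c) and (a) give (4). Part (a), applied to $V$ and to $O$, gives $|\langle v,e_b\rangle|\le\zeta$ for all $b$ and $|\langle v,f_a\rangle|\le\zeta$. With (3), this gives (5). □

### C.3 Capturing One Block

Suppose initially $1\le\|h_a\|\le K\sqrt\ell$ for all $a$. We say the block is *tagged* along a partition of $\{1,\dots,W\}$ into intervals $I$, by unit vectors $\tau_I$, if

$$|\langle h_a,\tau_I\rangle-\eta\mathbf 1\{a\in I\}|\le\eta/10\qquad\text{for all }a,I.$$

**Step 1: descent.** At each layer take a fresh $\tau$, and set $\kappa_b=\eta y_b$ and $\psi_b=-y_b/2+\eta\tau$. We maintain $R:=\|h_a\|\ge\eta/2$, so that $\|y_a\|\ge0.99$.

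Then $s_a\ge0.98\eta$, and each selected $b$ has $\langle y_a,y_b\rangle\ge0.9$. By (5), $\langle h_a/R,h_a'-h_a\rangle\le-0.45+4\zeta\le-0.4$. Since $\|h_a'-h_a\|\le2$, we get $\|h_a'\|^2\le R^2-0.8R+4$. This is at most $(R-0.2)^2$ when $R\ge10$. In all cases,

$$\|h_a'\|\le\max(R-0.2,\,12).$$

If $R>12$, then $\|h_a'\|>10$. If $R\le12$, then (5) and (a) give $|\langle h_a',\tau\rangle-\eta|\le16\zeta$. Either way the lower bound on the norm persists. After $\lceil K\sqrt\ell\rceil$ layers, with $K\ge1$ large enough, all norms are at most 12 and the block is tagged along the one-interval partition.

**Step 2: splitting.** This step lasts $\Lambda-1$ layers, so norms stay below $14\Lambda$. In each layer, split every interval $I$ into its first $\lceil|I|/2\rceil$ elements $I_0$ and the remainder $I_1$, ignoring $I_1$ if it is empty. Draw fresh tags $\tau'$ for the new intervals, and assign:

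- to control $\max I_0$, the key $\eta\tau_I$ and the payload $\eta\tau'_{I_0}$;
- to control $\max I_1$, the key $\eta\tau_I/2$ and the payload $\eta\tau'_{I_1}$;
- to all other controls, zero key and payload.

For $a\in I$, the product $\langle h_a,\kappa_b\rangle$ is at least $0.9\eta^2$ for $b=\max I_0$. It lies in $[0.45\eta^2,0.55\eta^2]$ for $b=\max I_1$, and is at most $0.1\eta^2$ otherwise. Normalization divides these numbers by at most $15\Lambda$, and $0.35\eta^2/(15\Lambda)>5\zeta$.

Hence positions in $I_0$ select only $\max I_0$. Positions in $I_1$ cannot see that control, and select only $\max I_1$. By (5) and (a), the new tags have error at most $(14\Lambda+4)\zeta\le\eta/10$. At the end, every position $a$ has its own tag $\tau_a$.

**Step 3: approach.** Let $\varrho=1-5\eta$, and let $\Pi$ be the projection onto the ball of radius $\varrho$. Use $\kappa_a=\eta\tau_a$ and $\psi_a=-\Pi(h_a)+\eta\tau_a'$, with fresh $\tau_a'$. As in Step 2, position $a$ selects only control $a$, and the new tags are valid. With $R=\|h_a\|$, (3) and (4) give

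$$\|h_a'\|^2\le\big((R-\varrho)_++5\eta\big)^2+(\bar\nu+\eta)^2\le\big((R-\varrho)_++5\eta\big)^2+1-97\eta.$$

For $R\le\varrho$, this is at most $\varrho^2$. For $R\ge\varrho$, it is at most $(R-\eta)^2$, because

$$(R-\eta)^2-(R-1+10\eta)^2\ge(1-11\eta)^2\ge1-22\eta.$$

Thus $\|h_a'\|\le\max(\varrho,R-\eta)$. After $\lceil14\Lambda/\eta\rceil$ layers, all norms are at most $\varrho$.

**Step 4: landing.** This step takes one layer and uses the matrices $A',V'$ of the *next* layer. With fresh $\xi_0,\dots,\xi_W$, put

$$B=-A'V'^\top,\qquad D=V'A'V'^\top,\qquad \pi_a=\tfrac\eta2\big[(I+B)\xi_a+(I-D)\xi_0\big].$$

Use $\kappa_a=\eta\tau_a$ and $\psi_a=-\Pi(h_a)+\pi_a$. These are external, and $\|\pi_a\|\le2\eta$. Since $\Pi(h_a)=h_a$, Lemma 13 gives

$$\|h_a'-\pi_a-e_a-f_a\|\le\zeta,\qquad\|h_a'\|\le4\eta+\bar\nu+2\zeta\le1-2\eta.$$

Let $M\in\{A',B,D\}$. We claim that $\langle h_a',Mh_b'\rangle=\langle\pi_a,M\pi_b\rangle+O(\theta)$. The other terms of the expansion are bounded as follows.

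- The term $\langle e_a,Me_b\rangle$ is covered by (a), since $M$ is Haar and independent of the $e$'s.
- Terms with one $e$ and one $\pi$ are linear in $\xi_0,\dots,\xi_W$.
- Terms with exactly one $f$ are linear in $O$.
- The term $\langle f_a,Mf_b\rangle$ is covered by (b), applied to $O$, and by (d).

Next, (a) and (b) give

$$\langle\pi_a,M\pi_b\rangle=\tfrac{\eta^2}4\Big[\mathbf 1\{a=b\}\,\overline{\mathrm{tr}}(2M+MB+B^\top M)+\overline{\mathrm{tr}}(2M-MD-D^\top M)\Big]+O(\theta).$$

Up to sign, $M$, $MB$ and $MD$ are words in $A',V'$ in which $A'$ has positive total exponent, so they are nontrivial. The three words defining $A',B,D$ are distinct. Hence $B^\top M$ is trivial only for $M=B$, and $D^\top M$ only for $M=D$. By (d),

$$\langle h_a',A'h_b'\rangle=O(\theta),\quad\langle h_a',Bh_b'\rangle=\tfrac{\eta^2}4\mathbf 1\{a=b\}+O(\theta),\quad\langle h_a',Dh_b'\rangle=-\tfrac{\eta^2}4+O(\theta).\tag{6}$$

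**Step 5: cancellation.** At the next layer put $v_a=-V'^\top h_a'$, so that

$$\langle h_a',A'v_b\rangle=\langle h_a',Bh_b'\rangle,\qquad\langle v_a,A'v_b\rangle=\langle h_a',Dh_b'\rangle.$$

Consider any controls with $\|u_a-v_a\|\le\theta$ for all $a$. By (6), they satisfy (V1).

Also by (6), $\|h_a'\|\ge\eta/3$, so $\mathcal N(h_a')=\mu_ah_a'$ with $1\le\mu_a\le3/\eta$. Position $a$ therefore gives control $a$ a score of at least $\eta^2/5$. Every other visible position has score $O(\theta/\eta^2)\le\eta^2/10$. The attention average $\bar u_a$ of block position $a$ thus satisfies

$$\|\bar u_a-u_a\|\le2We^{-\eta^2\beta/10}\le\theta.$$

The continuous map $(u_a)_a\mapsto(v_a+u_a-\bar u_a)_a$ preserves this product of balls. At a Brouwer fixed point, $\bar u_a=v_a$. The state after attention is then $h_a'+V'v_a=0$. Since $F(0)=0$, the whole block leaves the layer at zero.

### C.4 Full Construction

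A *stage* consists of one idle layer followed by Steps 1–5. Its length $T$ is deterministic, and $\sqrt\ell\le T\le K(\sqrt\ell+\Lambda)\le K\sqrt\ell$. Put $J=\lfloor(\ell-1)/T\rfloor-1$, which lies in $[c\sqrt\ell,\sqrt\ell]$.

The first $T$ layers are idle. For $1\le j\le J$, stage $j$ occupies layers $jT+1,\dots,(j+1)T$ and has frontier $(j-1)W$. It captures block $j$, which consists of positions $(j-1)W+1,\dots,jW$. The remaining layers, of which there is at least one, are idle with frontier $JW$.

To define the states on the whole probability space, we set the block to zero after Step 5 even if an estimate has failed. All other steps are explicit formulas. Later blocks do not see the controls of Step 5, so no state depends on the choice of fixed point.

Every state produced by layer $k$ is a function of layers $1,\dots,k$ and of the fresh vectors drawn so far, with one exception. The states of block $j$ after its landing layer $(j+1)T-1$ also depend on the following layer. That layer is Step 5, which does not use Lemma 13. The vectors that we required to be external are therefore external.

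Block $j$ sees only itself and block $j-1$, or zero controls if $j=1$. So Lemma 12 applies to it through layer $jT-1$, after which its norms lie in $[5,K\sqrt\ell]$. The next two layers change them by at most 4. This is the starting condition of Section C.3.

We have used at most $n^K$ estimates, each failing with probability at most $K\ell e^{-c\zeta^2d}$. Since $d/\Lambda^2\ge cK_0^2\log^2n$, the total failure probability is at most $e^{-cd/\Lambda^2}$. When none fails, the run is valid. □

## D Proof of Theorem 9

Fix a sentence and consider positions $1\le t\le Kn$. Let $\tilde z_t^m$ be the states under the prompt consisting of one zero vector. By Lemma 12, except with probability $n^Ke^{-cd}$,

$$\|\tilde z_t^m\|\ge R_m:=\tfrac{\nu_0}2\sqrt{m+1}\qquad\text{for all }t,m.$$

Let $z_t^m$ be the states under an arbitrary prompt, and put

$$\Delta_t^m=z_t^m-\tilde z_t^m,\qquad E_m=\max\Big\{\ell,\ \max_te^{t/W}\|\Delta_t^m\|\Big\}.$$

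Then $E_0=\ell$. The random events used below do not depend on the prompt.

### D.1 One Sublayer

Write the update of sublayer $m$ as $G_m(U)$, where $U$ is the tuple of $W+1$ normalized states in the window. On the product of unit balls,

$$\|G_m\|\le1,\qquad\|DG_m\|\le K\beta,\qquad\|D^2G_m\|\le Kd.$$

For attention, this holds because the first two derivatives of softmax, from $\ell_\infty$ to $\ell_1$, are bounded by absolute constants, and $\beta^2\le d$. For the MLP, the two derivatives are bounded by $K$ and $K\sqrt d$.

The vector $\mathcal N(z)$ is a projection of the unit vector in direction $(z,\varepsilon)$. Hence $\|\mathcal N(z)-\mathcal N(\tilde z)\|\le2\|z-\tilde z\|/\|\tilde z\|$ for every $z$, including $z$ near zero. It follows that

$$\|\Delta_t^{m+1}-\Delta_t^m\|\le\frac{K\beta}{R_m}e^{-t/W}E_m.\tag{7}$$

For $t\le W$, whose window meets the prompt, (7) holds instead because the left side is at most 2 and $E_m\ge\ell$. Therefore $E_{m+1}\le(1+K\beta/R_m)E_m$, and

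$$E_m\le\ell\,e^{K\beta\sqrt m}.\tag{8}$$

### D.2 Averaging over Many Sublayers

Let $L=Wd^3$. We claim that, except with probability $K\ell e^{-cd}$,

$$\Big\|\sum_{s=m+1}^{m+L}DG_s(U)\Big\|\le L\qquad\text{for all }U\text{ and all }0\le m\le2\ell-L.\tag{9}$$

Fix $v,U,X$ of norm at most 1. The variables $\langle v,DG_s(U)X\rangle$ are independent and bounded by $K\sqrt d$. They are symmetric, as one sees by changing the sign of $V_k$ or $O_k$. By Hoeffding's inequality, their sum exceeds $L/2$ in absolute value with probability at most $2e^{-cWd^2}$. Each is $Kd$-Lipschitz in $(v,U,X)$. A union bound over a $(c/d)$-net, of size at most $(Kd)^{(2W+3)d}$, proves (9).

Now suppose $R:=R_m\ge dL$ and $m+L\le2\ell$. Fix $t$ and put $\omega=e^{-t/W}E_m$. We show that

$$\|\Delta_t^{m+L}-\Delta_t^m\|\le KL\omega/R.\tag{10}$$

If $\omega\ge R/6$, this follows from the trivial bound $2L$. This case includes all $t\le W$.

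Otherwise, let $\tilde Z^s$ and $\Delta^s$ be the tuples of reference states and differences in the window of $t$. Then $\|\Delta^m\|\le e\omega<R/2$. Since $\beta L/R\le1$, (7) gives, for $m\le s\le m+L$,

$$\|\Delta^s\|\le K\omega,\qquad\|\Delta^s-\Delta^m\|\le K\sqrt d\,L\omega/R.$$

Let $\Gamma_s=G_s\circ\mathcal N$, with $\mathcal N$ applied to each entry, and let $Z^s(\lambda)=\tilde Z^s+\lambda\Delta^s$. Then

$$\Delta_t^{m+L}-\Delta_t^m=\int_0^1\sum_{s=m}^{m+L-1}D\Gamma_{s+1}(Z^s(\lambda))\,\Delta^s\,d\lambda.$$

Every entry of $Z^m(\lambda)$ has norm at least $R/2$, and $\|Z^s(\lambda)-Z^m(\lambda)\|\le L\le R/4$. On the ball of radius $R/4$ around $Z^m(\lambda)$ we have $\|D\mathcal N\|\le K/R$ and $\|D^2\mathcal N\|\le K/R^2$. On that ball, therefore,

$$\|D\Gamma_s\|\le K\sqrt d/R,\qquad\|D^2\Gamma_s\|\le Kd/R^2.$$

Replacing $(Z^s(\lambda),\Delta^s)$ by $(Z^m(\lambda),\Delta^m)$ changes each summand by at most $KdL\omega/R^2\le K\omega/R$. After this replacement, (9) bounds the sum by $KL\omega/R$. This proves (10), and hence $E_{m+L}\le(1+KL/R_m)E_m$.

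Let $m_0$ be the first index with $R_{m_0}\ge dL$, so that $\sqrt{m_0}\le KWd^4$. We use (8) up to $\min(m_0,2\ell)$ and then batches of length $L$. The batches contribute a factor of at most $e^{K\sqrt\ell}$. An incomplete last batch contributes a constant factor, by (7). Combining this with (8) at $m=2\ell$ gives

$$E_{2\ell}\le\ell\,e^{K\Phi},\qquad\Phi=\min\{\beta\sqrt\ell,\ \sqrt\ell+Wd^5\}.$$

### D.3 Counting the Accessible Sentences

Since $\Phi\ge\log n$, we can choose $t_0=\lceil KW\Phi\rceil$ so that $\|\Delta_t^{2\ell}\|\le n^{-6}$ for $t\in\{t_0,t_0+1\}$ and every prompt. For each fixed sentence, this and the conclusions of Lemma 12 hold on an event $\mathcal G$ of probability at least $1-n^Ke^{-cd}$.

For such a $t$ and $x\in\mathcal V^t$, let $N(x)$ be the number of tokens that position $t$ predicts under some prompt. Suppose two distinct tokens $y,y'$ can both be predicted, and let $v$ be the unit vector along $w_y-w_{y'}$. On $\mathcal G$ we then have $|\langle v,\tilde z_t^{2\ell}\rangle|\le n^{-6}$.

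Condition on all weights except $O_\ell$. The vector $\tilde z_t^{2\ell}$ is then uniform on a sphere, whose radius must be at least $\nu_0$ for $\mathcal G$ to hold. In that case its projection on $v$ has density at most $K\sqrt d$. Summing over the pairs $y,y'$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,N(x)(N(x)-1)\big]\le K|\mathcal V|^2\sqrt d\,n^{-6}.$$

By Cauchy–Schwarz and the bound on $\mathbb P(\mathcal G^c)$, we get $\mathbb E(N(x)-1)_+/|\mathcal V|\le n^{-2}$.

Let $X_t$ be the average of $(N(x)-1)_+/|\mathcal V|$ over $x\in\mathcal V^t$. Every accessible sentence of length $t+1$ extends an accessible $x$ in one of at most $N(x)$ ways. So $a_{t+1}\le a_t/|\mathcal V|+X_t$, and

$$a_{t_0+2}\le\tfrac14+X_{t_0}+X_{t_0+1}.$$

Markov's inequality gives $\mathbb P(a_{t_0+2}\ge1/2)\le8n^{-2}\le1/(2n)$. Outside this event, $C\le t_0+1\le KW\Phi$. □
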